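\documentclass{amsart}

\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Pyr}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Concentrated radial hyperbolic measures]{Concentrated Radial
Hyperbolic Measures: Hyperplanes, Cubes, and a Short Proof of Yokota's
Pyramid Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{metric measure space, pyramid, hyperbolic space, radial measure,
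signed distance}
\subjclass[2020]{Primary 53C23; Secondary 60D05}

\begin{document}

\begin{abstract}
Consider radial probability measures on $\Hyp^n$, with distances multiplied
by $s_n\to0$, whose radii are $\rho_n+o(1/s_n)$ in probability. Yokota proved
that if $s_n\log(\sinh\rho_n/\sqrt n)\to a\in[-\infty,+\infty)$, then their
pyramids converge to the pyramid of all metric measure spaces of diameter at
most $2\max\{a,0\}$. He also found the limit law of the rescaled signed
distance from a hyperplane through the origin. We give a short proof of both
statements from the definitions. The rescaled signed distances from $k$
orthogonal hyperplanes converge jointly to a uniform vertex of a cube, and the
vertices of a cube are equidistant in the maximum norm. This produces every
space in the limit, and an elementary estimate on the sphere excludes all
others.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

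Gromov's pyramids describe a high-dimensional space through its $1$-Lipschitz
images \cite{gromov,shioya}. By an \emph{mm-space} we mean a complete
separable metric space $(X,d_X)$ carrying a Borel probability measure $\mu_X$.
We always replace $X$ by the support of $\mu_X$, and we identify spaces related
by a measure-preserving isometry. The notation $Y\prec X$ means that
$\mu_Y=p_*\mu_X$ for some $1$-Lipschitz map $p\colon X\to Y$. The pyramids that
occur in this paper are
\[
\Pyr(X)\coloneqq\{Y\mid Y\prec X\},
\qquad
\Pyr_{\le D}\coloneqq\{Y\mid\diam Y\le D\}.
\]
Let $\Box$ be the box distance, recalled in Section~\ref{sec:lower}. Pyramids
$\Pyr_n$ \emph{converge weakly} to $\Pyr$ when the following two conditions
hold \cite[Definition~6.4]{shioya}.
\begin{enumerate}[label=\textup{(W\arabic*)}]
\item\label{W1} $\Box(Y,\Pyr_n)\to0$ for every $Y\in\Pyr$.
\item\label{W2} If $Y_n\in\Pyr_n$ and $\Box(Y_n,Y)\to0$ along a subsequence,
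then $Y\in\Pyr$.
\end{enumerate}

For $n\ge2$, let $(\Hyp^n,d_{\Hyp})$ be hyperbolic space of curvature $-1$
with a base point $o$. Take a Borel probability measure $\mu_n$ on $\Hyp^n$ that
is \emph{radial}, that is, invariant under the isometries fixing $o$. Denote
by $\mathbf R_n$ the distance from $o$ to a random point with law $\mu_n$. Given
$s_n>0$, set $s_nX_n\coloneqq(\supp\mu_n,s_nd_{\Hyp},\mu_n)$. We write
$a_+\coloneqq\max\{a,0\}$, also for $a=-\infty$. Our subject is the main
theorem of \cite{yokota-radial}.

\begin{thm}[{Yokota \cite[Theorem~1.1]{yokota-radial}}]\label{thm:main}
Assume that positive numbers $s_n$ and $\rho_n$ satisfy
\begin{equation}\label{eq:hypotheses}
s_n\to0,
\qquad
s_n(\mathbf R_n-\rho_n)\overset{\mathrm P}{\longrightarrow}0,
\qquad
a_n\coloneqq s_n\log\frac{\sinh\rho_n}{\sqrt n}\to a,
\end{equation}
where $a\in[-\infty,+\infty)$. Then $\Pyr(s_nX_n)$ converges weakly to
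$\Pyr_{\le2a_+}$. Moreover, if $u_{H_n}$ is a signed distance from any totally
geodesic hyperplane $H_n\subset\Hyp^n$ containing $o$, then
\begin{equation}\label{eq:signed}
(s_nu_{H_n})_*\mu_n\longrightarrow
\tfrac12\delta_{-a_+}+\tfrac12\delta_{a_+}
\quad\text{weakly}.
\end{equation}
\end{thm}

The proof in \cite{yokota-radial} first transfers the problem to a uniform
shell, using the stability of pyramid limits. For $a>0$, it estimates the
separation of arbitrarily many subsets of the sphere from both sides. It then
applies the dissipation criterion \cite[Proposition~8.5]{shioya}, the
compactness of the space of pyramids, and the continuity of rescaling. For
$a\le0$, it bounds the observable diameter and uses the theory of L\'evy
families. A further argument, again in two cases, gives \eqref{eq:signed}. The
related limit for beta-type measures \cite[Theorem~4.12]{yokota-beta} is also
obtained by transfer to a shell.

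We reverse the order and begin with \eqref{eq:signed}, proved for $k$
orthogonal hyperplanes at once. The $k$ rescaled signed distances form a
$1$-Lipschitz map to $(\R^k,\|\cdot\|_\infty)$ whose law tends to the uniform
measure on $\{-a_+,a_+\}^k$. Distinct points of this set are at distance
exactly $2a_+$, so \emph{every} map from it to a space of diameter at most
$2a_+$ is $1$-Lipschitz. This gives \ref{W1}. Condition \ref{W2} needs only an
upper bound for the distance between two subsets of the sphere, which we prove
in a few lines. None of the theorems on pyramids listed above is used, and the
sign of $a$ is never distinguished. Apart from basic measure theory and the
fact that $\Box$ is a metric, the inputs are the sine rule for a right
triangle, the law of large numbers, and Rademacher's theorem.

The cube is the new step, and the other ingredients are borrowed. Moving
points radially to the shell, the identities \eqref{eq:height} and
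\eqref{eq:chord}, the Gaussian limit of a spherical coordinate, and testing
\ref{W2} on two small balls all occur in \cite{yokota-radial}. Formula
\eqref{eq:extension} is McShane's extension \cite{mcshane} combined with
Fr\'echet's embedding. Such extensions are standard in this subject; compare
\cite[Lemma~3.12]{yokota-beta}. Lemma~\ref{lem:sphere} is a weak form of
L\'evy's classical concentration inequality, and our proof of it is the
rotation argument of Maurey and Pisier \cite{pisier} (see also \cite{bv}),
carried out on the sphere.

Section~\ref{sec:cube} constructs the cube, Section~\ref{sec:lower} verifies
\ref{W1}, and Section~\ref{sec:upper} verifies \ref{W2}. The hypotheses
\eqref{eq:hypotheses} are in force throughout.

\section{Orthogonal hyperplanes and the limiting cube}\label{sec:cube}

Identify $T_o\Hyp^n$ with $\R^n$ by any orthonormal basis, and write
$(r,\theta)$ for the point $\exp_o(r\theta)$, where $r\ge0$ and
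$\theta\in\Sph^{n-1}$. Thus $d_{\Hyp}((r,\theta),(t,\theta))=|r-t|$. Let
$\sigma_{n-1}$ be the uniform probability measure on $\Sph^{n-1}$.

Take independent standard Gaussian variables $g_1,g_2,\ldots$, independent of
all the $\mathbf R_n$, and put
\[
\Theta_n\coloneqq\frac{(g_1,\ldots,g_n)}{(g_1^2+\cdots+g_n^2)^{1/2}},
\qquad
\mathbf X_n\coloneqq(\mathbf R_n,\Theta_n).
\]
Then $\Theta_n$ has law $\sigma_{n-1}$. The point $\mathbf X_n$ has law
$\mu_n$, because an independent Haar-distributed element of $O(n)$ preserves
$\mu_n$ and the radius while making the direction uniform. By the strong law
of large numbers, for each $j$,
\begin{equation}\label{eq:lln}
\sqrt n\,\Theta_{n,j}\longrightarrow g_j\ne0\quad\text{almost surely}.
\end{equation}

Let $u_j$ be the signed distance from the hyperplane $\exp_o\{v\mid v_j=0\}$,
with the sign of $\theta_j$. It is $1$-Lipschitz, since a geodesic joining the
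two sides meets the hyperplane. Define an odd increasing function on $\R$ by
\[
h_n(z)\coloneqq s_n\arsinh\Bigl(\frac{\sinh\rho_n}{\sqrt n}\,z\Bigr).
\]
In a hyperbolic right triangle with hypotenuse $\rho$, the side opposite an
angle $\alpha$ has length $\arsinh(\sinh\rho\,\sin\alpha)$
\cite[Section~7.11]{beardon}. Dropping a perpendicular to the hyperplane, and
bisecting an isosceles triangle with apex $o$, we get respectively
\begin{align}
s_nu_j(\rho_n,\theta)&=h_n(\sqrt n\,\theta_j),\label{eq:height}\\
s_nd_{\Hyp}\bigl((\rho_n,\theta),(\rho_n,\eta)\bigr)
&=2h_n\bigl(\tfrac12\sqrt n\,|\theta-\eta|\bigr).\label{eq:chord}
\end{align}

\begin{lem}[Only the sign survives]\label{lem:sign}
If $z_n\to z\in\R\setminus\{0\}$, then $h_n(z_n)\to a_+\sgn z$.
\end{lem}

\begin{proof}
The formula $\arsinh x=\log(x+\sqrt{x^2+1})$ gives
$0\le\arsinh(e^t)-t_+\le1$ for all $t\in\R$. Since $t\mapsto t_+$ is
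$1$-Lipschitz, it follows that
\[
|h_n(w)-(a_n)_+|\le s_n(1+|\log w|)\qquad(w>0).
\]
Now use $s_n\to0$, $(a_n)_+\to a_+$, and the oddness of $h_n$.
\end{proof}

\begin{prop}[The limiting cube]\label{prop:cube}
Fix $k\ge1$. For $n\ge k$, the map $U_n\coloneqq(s_nu_1,\ldots,s_nu_k)$ is
$1$-Lipschitz from $s_nX_n$ to $(\R^k,\|\cdot\|_\infty)$, and
\[
U_n(\mathbf X_n)\overset{\mathrm P}{\longrightarrow}a_+\xi,
\]
where $\xi\coloneqq(\sgn g_1,\ldots,\sgn g_k)$ is uniform on $\{-1,1\}^k$.
\end{prop}

\begin{proof}
Each $u_j$ is $1$-Lipschitz. This proves the first assertion and, with
\eqref{eq:height}, gives
\[
\bigl|s_nu_j(\mathbf X_n)-h_n(\sqrt n\,\Theta_{n,j})\bigr|
\le s_n|\mathbf R_n-\rho_n|\overset{\mathrm P}{\longrightarrow}0.
\]
By \eqref{eq:lln} and Lemma~\ref{lem:sign},
$h_n(\sqrt n\,\Theta_{n,j})\to a_+\sgn g_j$ almost surely.
\end{proof}

\section{Box approximation by images of the cube}\label{sec:lower}

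As in \cite{yokota-radial}, we work with the coupling form of Gromov's box
metric.

\begin{defn}[{Box distance \cite[Proposition~4.4]{nakajima}}]
For mm-spaces $X$ and $Y$,
\[
\Box(X,Y)\coloneqq\inf_{\omega,S}\max\{1-\omega(S),\dis S\}.
\]
Here $\omega$ runs over the couplings of $\mu_X$ and $\mu_Y$, the set
$S\subset X\times Y$ is closed, and $\dis S$ is the supremum of
$|d_X(x,x')-d_Y(y,y')|$ over $(x,y),(x',y')\in S$.
\end{defn}

For a random point $V$ of a complete separable metric space $(Z,d)$, let $[V]$
be the mm-space given by its law. If $V$ and $W$ are random points of $Z$, then
their joint law and the set $S=\{d\le\eps\}$ show that
\begin{equation}\label{eq:coupling}
\mathbb P\bigl(d(V,W)>\eps\bigr)\le\eps
\quad\Longrightarrow\quad
\Box([V],[W])\le2\eps.
\end{equation}

\begin{prop}[Lower inclusion]\label{prop:lower}
If an mm-space $Y$ has diameter at most $2a_+$, then
$\Box(Y,\Pyr(s_nX_n))\to0$.
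\end{prop}

\begin{proof}
Given $\eps>0$, choose a finite set $F\subset Y$ whose $\eps$-neighborhood has
mass greater than $1-\eps/2$. Move each point of $Y$ to its first nearest point
in a fixed ordering of $F$. Then shift a total mass less than $\eps/2$ within
$F$ to make all weights dyadic rationals. By \eqref{eq:coupling}, the resulting
space is within $2\eps$ of $Y$, and its diameter is no larger. We may therefore
assume that $Y$ is finite and that its weights are multiples of $2^{-k}$ for
some $k\ge1$.

Choose $\psi\colon\{-1,1\}^k\to Y$ such that $\psi(\xi)$ has law $\mu_Y$.
Define $G\colon\R^k\to\R^Y$ by
\begin{equation}\label{eq:extension}
G(z)(y)\coloneqq\min_{e\in\{-1,1\}^k}
\bigl\{d_Y(\psi(e),y)+\|z-a_+e\|_\infty\bigr\}.
\end{equation}
This map is $1$-Lipschitz for the maximum norms. At $z=a_+e$, the term indexed
by $e$ is at most $2a_+$ and every other term is at least $2a_+$. Hence
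$G(a_+e)=d_Y(\psi(e),\cdot\,)$. Since $y\mapsto d_Y(y,\cdot\,)$ embeds $Y$
isometrically in $\R^Y$, we have $[G(a_+\xi)]=Y$. By
Proposition~\ref{prop:cube} and \eqref{eq:coupling}, the spaces
$[G(U_n(\mathbf X_n))]$ belong to $\Pyr(s_nX_n)$ and converge to $Y$ in box
distance.
\end{proof}

\section{Two sets on the sphere and the diameter bound}\label{sec:upper}

The following estimate is classical. We include a proof to keep the argument
self-contained.

\begin{lem}[Two sets on the sphere]\label{lem:sphere}
If nonempty compact sets $C_0,C_1\subset\Sph^{n-1}$ are at Euclidean distance
$\delta$, then
\[
\sigma_{n-1}(C_0)\,\sigma_{n-1}(C_1)\,\delta\le\frac{\pi}{\sqrt{n-1}}.
\]
\end{lem}

\begin{proof}
Let $f\colon\Sph^{n-1}\to\R$ be the Euclidean distance from $C_0$. By
Rademacher's theorem, $f$ is differentiable almost everywhere, with
$|\nabla f|\le1$. Let $(\Theta,V)$ be a uniformly distributed orthonormal pair
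in $\R^n$, and put $\gamma(t)\coloneqq\Theta\cos t+V\sin t$. For each $t$, the
pair $(\gamma(t),\gamma'(t))$ has the same law as $(\Theta,V)$. Given $\Theta$,
the vector $V$ is a uniform unit vector in an $(n-1)$-dimensional space, so
\[
\mathbb E|(f\circ\gamma)'(t)|^2
=\mathbb E\langle\nabla f(\Theta),V\rangle^2\le\frac1{n-1}.
\]
Let $T\in[0,\pi]$ be independent of $(\Theta,V)$ and distributed as the angle
between two independent uniform points of the sphere. Then $\gamma(0)$ and
$\gamma(T)$ are independent and uniform. As $f=0$ on $C_0$ and $f\ge\delta$ on
$C_1$,
\begin{align*}
\sigma_{n-1}(C_0)\,\sigma_{n-1}(C_1)\,\delta
&\le\mathbb E|f(\gamma(T))-f(\gamma(0))|\\
&\le\int_0^\pi\mathbb E|(f\circ\gamma)'(t)|\,dt
\le\frac\pi{\sqrt{n-1}}.\qedhere
\end{align*}
\end{proof}

\begin{prop}[Upper inclusion]\label{prop:upper}
If $Y_n\prec s_nX_n$ and $\Box(Y_n,Y)\to0$ along a subsequence, then
$\diam Y\le2a_+$.
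\end{prop}

\begin{proof}
Fix $y_0,y_1\in Y$ and $\eps>0$. For $i=0,1$, let $B_i$ be the $\eps$-ball
about $y_i$, and choose $\kappa>0$ such that both balls have mass greater than
$3\kappa$. For all large $n$ in the subsequence, we have
$\mathbb P(s_n|\mathbf R_n-\rho_n|>\eps)\le\kappa$, and there are a coupling
$\omega$ and a closed set $S\subset Y_n\times Y$ with $\omega(S)\ge1-\kappa$
and $\dis S\le\eps$.

By inner regularity, $S\cap(Y_n\times B_i)$ contains a compact set of
$\omega$-measure at least $2\kappa$. Its projection $K_i\subset Y_n$ is
compact, and
\[
\mu_{Y_n}(K_i)\ge2\kappa,
\qquad
d_Y(y_0,y_1)\le d_{Y_n}(K_0,K_1)+3\eps.
\]
Let $p\colon s_nX_n\to Y_n$ be $1$-Lipschitz and measure-preserving, and put
\[
C_i\coloneqq\bigl\{\theta\bigm|(r,\theta)\in p^{-1}(K_i)
\text{ for some $r\ge0$ with }s_n|r-\rho_n|\le\eps\bigr\}.
\]
The set $C_i$ is compact, because $p^{-1}(K_i)$ is closed and $r$ ranges over
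a compact interval. It contains $\Theta_n$ whenever $p(\mathbf X_n)\in K_i$ and
$s_n|\mathbf R_n-\rho_n|\le\eps$, so $\sigma_{n-1}(C_i)\ge\kappa$.

Lemma~\ref{lem:sphere} now provides $\theta\in C_0$ and $\eta\in C_1$ with
$\frac12\sqrt n\,|\theta-\eta|\le\pi/\kappa^2$. In the metric $s_nd_{\Hyp}$,
the points $(\rho_n,\theta)$ and $(\rho_n,\eta)$ lie within $\eps$ of
$p^{-1}(K_0)$ and $p^{-1}(K_1)$, respectively. Since $p$ is $1$-Lipschitz,
\eqref{eq:chord} yields
\[
d_Y(y_0,y_1)\le d_{Y_n}(K_0,K_1)+3\eps\le2h_n(\pi/\kappa^2)+5\eps.
\]
By Lemma~\ref{lem:sign}, the right-hand side tends to $2a_++5\eps$. Finally,
let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:lower} and~\ref{prop:upper} are \ref{W1} and \ref{W2}
for $\Pyr_n=\Pyr(s_nX_n)$ and $\Pyr=\Pyr_{\le2a_+}$. For \eqref{eq:signed},
choose the basis of $T_o\Hyp^n$ so that its first vector is the unit normal to
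$H_n$ pointing to the positive side. Then $u_{H_n}=u_1$, and
\eqref{eq:signed} follows from the case $k=1$ of Proposition~\ref{prop:cube}.
\end{proof}

\end{document}
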